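# The Minimax Exponent for Learning an Enclosing Wasserstein Ball from Many Sources: A Phase Transition at p = 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-Wasserstein ball is to be learned from $M$ exactly observed source distributions on $[0,1]^d$ so that it covers an unseen target drawn from the same meta-distribution. The $p$-th power of its radius may exceed the optimum by $\gamma$. The existing guarantee for meta-distribution support learning (MDSL) is informative only when $M\gtrsim\gamma^{-d}$. For fixed $d\ge2$ and $p\ge1$, we replace the exponent $d$ by
$$\kappa_p=\frac{2d}{d+\min\{2p,3\}}<2$$
and prove that it is optimal in the following sense. If the reference ball contains the whole meta-distribution and $M\ge\gamma^{-3}$ is polynomial in $1/\gamma$, the minimax noncoverage is $\gamma^{-\kappa_p+o(1)}/M$. For $p\le3/2$, our bounds also match, up to factors $\gamma^{o(1)}$, for all smaller $M$ and all exclusion levels up to $1/4$. In that range of $p$, the least enlargement giving a small fixed excess noncoverage is $M^{-1/2-p/d+o(1)}$. The upper bound comes from a randomly perturbed, entropy-regularized MDSL program, which we show has few support distributions. The lower bounds apply to every learner and come from two different families of examples, whose difficulties cross at $p=3/2$.

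## 1 Introduction

Distributionally robust optimization protects a decision against every law in an uncertainty set. When the target law has never been sampled, that set must be inferred from related sources. Han (2026) models the sources $P_1,\dots,P_M$ and the target as independent draws from a meta-distribution $\Psi$ on $\mathcal P(\Xi)$, and learns a Wasserstein ball
$$\mathcal B(Q,\rho):=\{P:T(P,Q)\le\rho\},\qquad T:=\mathcal W_p^p .$$
The method, called MDSL, leaves at most a fraction $\nu$ of the sources outside the ball. Han's Theorem 13 bounds the noncoverage after the radius power $\rho$ is enlarged by $\gamma$. For known sources and confidence $1-\delta$, the bound is
$$\nu+\frac{2a}{\gamma}+\sqrt{\frac{\log N(a)+\log(1/\delta)}{2M}},\tag{1.1}$$
where $N(a)$ is the covering number of the set of centers and radius powers at scale $a$.

On the cube, $\log N(a)\ge ca^{-d}$, as one sees by giving each of $ca^{-d}$ separated atoms two possible positions. Thus (1.1) says nothing until $M\gtrsim\gamma^{-d}$. We ask how far it can be improved by any method that returns a ball.

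**Problem 1.** *Let $\rho_\nu(\Psi)$ be the least $\rho$ for which some ball $\mathcal B(Q,\rho)$ has $\Psi$-mass at least $1-\nu$. Determine the minimax excess noncoverage*
$$\mathcal R(M,\gamma,\nu):=\sup_{\rho\ge0}\ \inf_{\hat Q}\ \sup_{\Psi:\,\rho_\nu(\Psi)\le\rho}\ \mathbb E\Big(\Psi\{P:T(P,\hat Q)>\rho+\gamma\}-\nu\Big)_+,\tag{1.2}$$
*where $\hat Q$ ranges over measurable, possibly randomized, functions of $M$ independent sources.*

The minimum defining $\rho_\nu$ is attained by compactness. In (1.2) the learner knows $\rho$, which strengthens our lower bounds. The learner in our upper bound does not use this knowledge.

**Assumption 1** (Standing setting). *The observation space is $\Xi=[0,1]^d$. The dimension $d\ge2$ and the order $p\ge1$ are fixed, the sources are observed exactly, and $0<\gamma\le1/2$.*

The upper bounds hold with the same proofs on any compact subset of the cube. The lower bounds also hold when the sources are seen only through samples, since a learner can simulate those samples.

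### Related Work

**Learning a ball from sources.** Li et al. (2026) introduced the meta-distribution model for robust decisions, with balls of kernel mean embeddings. Han (2026) moved it to Wasserstein geometry, and Wang et al. (2025) studied the computation of the smallest enclosing Wasserstein ball. We know of no earlier lower bound for (1.2), and of no published coverage guarantee for it that improves on (1.1).

**Describing a center by few inputs.** Euclidean enclosing balls have coresets of size $O(1/\epsilon)$ (Bădoiu and Clarkson, 2003). The Wasserstein barycenter coresets of Izzo et al. (2021) and Braverman et al. (2022) grow with the number of atoms. For barycenters on an $n$-point grid, mirror descent reaches accuracy $\gamma$ from $O(\gamma^{-2}\log n)$ measures (Dvinskikh, 2020). That result concerns average cost rather than coverage, but it makes $2$ the natural benchmark exponent. Ours is smaller in every fixed dimension.

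**Discrepancy and zonoids.** For $p\ge3/2$, the number $1/\kappa_p=\frac12+\frac3{2d}$ is also the exponent for approximating zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Those results concern averages of ridge functions. Here the potentials are arbitrary, and the transport cost is nonlinear in the center. A learner may also gain by abandoning a few sources, which an averaged lower bound does not rule out.

### Contributions

1. **Few support distributions.** For arbitrary sources, a perturbed MDSL program has $\gamma^{-\kappa_p+o(1)}$ nonzero multipliers or fewer in expectation, up to a factor logarithmic in $M$ (Theorem 3).
2. **An improved coverage guarantee.** For every $p$ and $\nu$, we give a learner whose complexity term has any exponent above $\kappa_p$ in place of $d$. The exponent is exactly $\kappa_p$, up to logarithms, when $p=1$ or $p\ge2$. With high probability its radius power is at most $\rho_\nu(\Psi)+\gamma$ (Theorem 5).
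3. **Matching lower bounds.** Theorem 6 shows that the exponent is optimal for $p\le3/2$, all $M$ and $\nu\le1/4$. Theorem 7 shows that it is optimal for $p\ge3/2$ when $\nu=0$ and $M\ge\gamma^{-3}$.

**Structure.** Section 2 introduces the perturbed program. Section 3 bounds its number of support distributions and defines the learner. Section 4 gives the coverage guarantee and the lower bounds, and Section 5 concludes. Appendix A contains the three longer proofs.

**Notation.** Positive constants $c,C$ depend only on $d$, $p$ and the exponent $\beta$ fixed below, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $D:=\operatorname{diam}\Xi$, and $\Delta_M$ for the probability simplex. Total variation and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. For an ellipsoid $E$, the set $\lambda E$ is its dilate about its own center.

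## 2 Proposed methodology

### 2.1 Transport costs and their potentials

The cost $T$ is jointly convex, and
$$|T(P,Q)-T(P,Q')|\le D^p\,\mathrm{TV}(Q,Q'),\qquad T(P,Q)\ge\int\operatorname{dist}(y,\operatorname{supp}P)^p\,dQ(y).\tag{2.1}$$
The second inequality is immediate. The first follows from Kantorovich duality (Villani, 2009), because the dual variable may be taken to be a *potential*
$$\varphi(y)=\min_{x\in\Xi}\big(|x-y|^p-\psi(x)\big),\qquad y\in\mathbb R^d,\quad\psi\text{ continuous},$$
and a potential has oscillation at most $D^p$ on $\Xi$.

Put $\beta_p:=\min\{p,3/2\}$. Throughout, we take $\beta:=\beta_p$ if $p=1$ or $p\ge2$. If $1<p<2$, we fix an arbitrary $\beta\in(0,\beta_p)$. Set
$$\kappa:=\frac{2d}{d+2\beta}.$$
Thus $\kappa=\kappa_p$ in the first case, and $\kappa$ is arbitrarily close to $\kappa_p$ in the second.

**Lemma 1** (Approximate rank of potentials). *Let $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_a)$ be potentials, with $a\ge4(d+1)$. There is an orthogonal projection $\Pi$ of $\mathbb R^a$ such that $\Pi\mathbf 1=0$, $\operatorname{rank}\Pi\ge a/2$, and*
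$$|\Pi\boldsymbol\varphi(y)|^2\le Ca^{1-2\beta/d}\qquad\text{for all }y\in\Xi .$$

The proof is in Appendix A.1. Informally, a potential can fail to be affine on a cell of diameter $h$ in two ways. The cost contributes an error $h^{\min\{p,2\}}$. A crease contributes an error $h$, but only for a fraction $h$ of the potentials, which gives root mean square $h^{3/2}$. The two errors balance at $p=3/2$.

### 2.2 Perturbed support learning

Let $Y\subset\Xi$ be a $\gamma/(4pD^{p-1})$-net with $\#Y\le(C/\gamma)^d$, and let $\mu$ be uniform on $Y$. Set
$$\tau:=\frac{\gamma}{4\log(2\#Y)},\qquad\sigma:=\frac{\gamma}{4\log(4M)} .$$
Draw independent exponential variables $u_1,\dots,u_M$ of mean $\sigma$, and solve
$$V(u):=\min_{Q\in\mathcal P(Y),\ \rho}\ \rho+\tau\,\mathrm{KL}(Q\|\mu)\quad\text{s.t.}\quad T(P_i,Q)+u_i\le\rho,\quad i=1,\dots,M.\tag{P}$$

For $\alpha\in\Delta_M$, let
$$F_\alpha(Q):=\sum_i\alpha_iT(P_i,Q)+\tau\,\mathrm{KL}(Q\|\mu).$$
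Write $Q_\alpha$ for its unique minimizer over $\mathcal P(Y)$ and $\Omega(\alpha)$ for its minimum. Thus $Q_\alpha$ is an entropy-penalized barycenter, as studied by Bigot et al. (2019). As in Han's duality theorem, the minimax theorem gives
$$V(u)=\max_{\alpha\in\Delta_M}\ \langle\alpha,u\rangle+\Omega(\alpha).\tag{D}$$
If $\alpha$ solves (D), then $Q_\alpha$ is the optimal center in (P), and every constraint with $\alpha_i>0$ is tight. The corresponding sources are the *support distributions*, indexed by $\mathrm{SD}:=\operatorname{supp}\alpha$.

**Lemma 2** (Optimality conditions). *For each $\alpha\in\Delta_M$ there are potentials $\varphi_i$, $i\in\operatorname{supp}\alpha$, such that $\int\varphi_i\,dQ\le T(P_i,Q)$ on $\mathcal P(Y)$, with equality at $Q_\alpha$. Moreover,*
$$\sum_i\alpha_i\int\varphi_i\,dQ+\tau\,\mathrm{KL}(Q\|\mu)=\Omega(\alpha)+\tau\,\mathrm{KL}(Q\|Q_\alpha)\qquad\text{for all }Q\in\mathcal P(Y).\tag{2.2}$$

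*Proof.* The costs are Lipschitz by (2.1), while the entropy has infinite slope at the boundary of $\mathcal P(Y)$. Hence $Q_\alpha$ has full support. The subdifferential sum rule gives functions $f_i$ on $Y$ such that $Q\mapsto\int f_i\,dQ$ supports $T(P_i,\cdot)$ at $Q_\alpha$ and $\sum_i\alpha_if_i+\tau\log Q_\alpha$ is constant. This yields (2.2) with $f_i$ in place of $\varphi_i$.

It remains to extend $f_i$ to a potential. Put $\psi_i(x):=\min_{y\in Y}(|x-y|^p-f_i(y))$, and let $\varphi_i$ be the associated potential, so that $\varphi_i\ge f_i$ on $Y$. Let $Q'$ be the image of $P_i$ under a measurable choice of the minimizing $y$. Then
$$\int f_i\,dQ'\le T(P_i,Q')\le\int\psi_i\,dP_i+\int f_i\,dQ',$$
so $\int\psi_i\,dP_i\ge0$. Weak duality now gives $\int\varphi_i\,dQ_\alpha\le T(P_i,Q_\alpha)=\int f_i\,dQ_\alpha$. Since $Q_\alpha$ has full support, $\varphi_i=f_i$ on $Y$. ∎

## 3 Learning strategies

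### 3.1 The number of support distributions

**Theorem 3** (Sparsity of the perturbed dual). *Let $P_1,\dots,P_M$ be arbitrary sources contained in a ball of radius power $\rho^\star$. Almost surely (D) has a unique solution $\alpha$, and*
$$\mathbb E\,\#\mathrm{SD}\le C\left(\frac{\log(4M)\log(1/\gamma)}{\gamma^2}\right)^{\kappa/2}.$$
*With probability at least $3/4$, all the sources lie in $\mathcal B(Q_\alpha,\rho^\star+3\gamma/4)$.*

*Proof.* Moving the given center to the net $Y$ raises every cost by at most $\gamma/4$. The entropy term is at most $\gamma/4$, and $\max_iu_i\le\gamma/4$ with probability at least $3/4$. On that event, $\max_iT(P_i,Q_\alpha)\le V(u)\le\rho^\star+3\gamma/4$.

To count the support distributions, we bound the Laplacian of $V$ from both sides. The upper bound uses an integration by parts familiar from perturbation methods in online learning (Abernethy et al., 2014).

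*Upper bound.* The function $V$ is convex, and its subdifferential is the solution set of (D). Hence, for almost every $u$, the solution $\alpha=\nabla V(u)$ is unique. Also, for almost every $u$, each map $t\mapsto V(u+te_i)$ has a second-order expansion at $0$, with second derivative $\partial_i^2V(u)\ge0$.

Every bounded nondecreasing $g\ge0$ satisfies
$$\int_0^\infty g'(t)e^{-t/\sigma}dt\le\sigma^{-1}\int_0^\infty g(t)e^{-t/\sigma}dt,$$
by Fubini's theorem and $\int_0^tg'\le g(t)$. Applying this to $\partial_iV$ in the $i$-th coordinate gives
$$\mathbb E\sum_i\partial_i^2V(u)\le\sigma^{-1}\,\mathbb E\sum_i\alpha_i=\sigma^{-1}.\tag{3.1}$$

*Lower bound.* Fix such a $u$ with $a:=\#\mathrm{SD}\ge4(d+1)$. Take the potentials of Lemma 2 and the projection $\Pi$ of Lemma 1, so that $|\Pi\boldsymbol\varphi|^2\le S:=Ca^{1-2\beta/d}$. For a small vector $b$ supported on $\mathrm{SD}$ with zero sum, Lemma 2 and the Gibbs variational formula give
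$$\begin{aligned}\Omega(\alpha+b)&\ge\Omega(\alpha)-\tau\log\int e^{-\langle b,\boldsymbol\varphi\rangle/\tau}dQ_\alpha\\&\ge\Omega(\alpha)+\sum_jb_jT(P_j,Q_\alpha)-\frac1{2\tau}\int\langle b,\boldsymbol\varphi\rangle^2dQ_\alpha-O(|b|^3).\end{aligned}$$
Tightness of the constraints gives $\sum_jb_j(T(P_j,Q_\alpha)+u_j)=0$. For $i\in\mathrm{SD}$ and $\lambda>0$, use the weights $\alpha+t\lambda\Pi e_i$ in (D). As $t\to0$,
$$V(u+te_i)\ge V(u)+t\alpha_i+t^2\Big(\lambda\Pi_{ii}-\frac{\lambda^2}{2\tau}\int(\Pi\boldsymbol\varphi)_i^2\,dQ_\alpha\Big)-O(|t|^3).$$
Sum over $i\in\mathrm{SD}$ and choose $\lambda=\tau a/(2S)$. Then
$$\sum_i\partial_i^2V(u)\ge\lambda a-\frac{\lambda^2S}{\tau}=\frac{\tau a^2}{4S}\ge c\tau a^{2/\kappa}.$$
With (3.1), this gives $\mathbb E(\#\mathrm{SD})^{2/\kappa}\le C+C/(\sigma\tau)$. Jensen's inequality completes the proof. ∎

**Corollary 4** (A short description of the center). *Put $k:=\lceil C\gamma^{-\kappa}\log^2(M/\gamma)\rceil$ and $J:=\lceil Ck\gamma^{-4}\rceil$. Suppose that a nonempty family of at most $M$ sources lies in a ball of radius power $\rho^\star$. Then it lies in $\mathcal B(Q_{\alpha'},\rho^\star+\gamma)$ for weights $\alpha'$ with at most $k$ nonzero entries, all multiples of $1/J$.*

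*Proof.* Theorem 3 and Markov's inequality give weights $\alpha$ with at most $k$ nonzero entries and all costs at most $\rho^\star+3\gamma/4$. Round $\alpha$ within its support so that $\|\alpha-\alpha'\|_1\le k/J$. By Lemma 2 and the optimality of $Q_{\alpha'}$,
$$\tau\,\mathrm{KL}(Q_{\alpha'}\|Q_\alpha)\le F_\alpha(Q_{\alpha'})-F_\alpha(Q_\alpha)\le D^pk/J .$$
Since $\tau\ge c\gamma^2$, Pinsker's inequality and (2.1) show that each cost changes by at most $\gamma/4$. ∎

### 3.2 Learning the uncertainty set

**Algorithm 1** (Sparse support learning).

**Input:** sources $P_1,\dots,P_M$, enlargement $\gamma$, exclusion level $\nu$, confidence parameter $\delta$.

1. Take $Y,\tau,k,J$ as above, with $\gamma/2$ in place of $\gamma$.
2. List all *descriptions*. Each consists of $k$ source indices, with repetitions allowed, weights $\alpha$ on them in multiples of $1/J$, and a multiple $\rho$ of $\gamma/2$ in $[0,D^p+\gamma]$. It defines the ball $\mathcal B(Q_\alpha,\rho)$.
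3. Put $t:=\log(2/\delta)$ and $n_0:=\nu M+\sqrt{2\nu Mt}+t$.
4. Among the listed balls that exclude at most $n_0$ sources, return one of least radius, $\mathcal B(\hat Q,\hat\rho)$. Break ties in a fixed order.

The algorithm serves to establish a statistical rate. We make no claim that the search is efficient.

## 4 Analysis of the proposed methodology

### 4.1 Out-of-distribution coverage

**Theorem 5** (Upper bound). *Let $\nu\in[0,1)$ and $\delta\in(0,1)$, and put $K:=\gamma^{-\kappa}\log^3(M/\gamma)+\log(1/\delta)$. For every $\Psi$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\hat\rho\le\rho_\nu(\Psi)+\gamma,\qquad\Psi\{P:T(P,\hat Q)>\hat\rho\}\le\nu+C\Big(\sqrt{\frac{\nu K}{M}}+\frac KM\Big).$$
*Consequently, $\mathcal R(M,\gamma,\nu)\le C(\sqrt{\nu K_0/M}+K_0/M)$ with $K_0:=\gamma^{-\kappa}\log^3(M/\gamma)$.*

*Proof.* By Bernstein's inequality, with probability at least $1-\delta/2$ a fixed ball attaining $\rho_\nu(\Psi)$ excludes at most $n_0$ sources. Apply Corollary 4 to the sources it contains and round the radius power upward. This gives an eligible ball of radius power at most $\rho_\nu(\Psi)+\gamma$. If it contains no source, then $n_0\ge M$ and radius zero is eligible.

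For coverage we use the compression argument of Littlestone and Warmuth (1986). Let $H$ be $\log(2/\delta)$ plus the logarithm of the number of descriptions, so that $H\le CK$. Fix a description, condition on the sources it names, and let $\pi$ be the noncoverage of its ball. At least $M-k$ independent sources remain.

By Chernoff's bound, the ball excludes at least $M\pi-k-\sqrt{2M\pi H}$ of them, except with probability $e^{-H}$. After a union bound, the returned ball satisfies
$$M\pi\le n_0+k+\sqrt{2M\pi H}$$
with probability at least $1-\delta/2$. Solving for $\pi$ proves the claim. For the bound on $\mathcal R$, take $\delta=1/(2M)$. ∎

### 4.2 Lower bounds for every learner

The first example consists of triples of sources, none of which fits inside an enlarged ball. A slightly smaller ball can nevertheless contain two members of every triple, for almost every choice of the two. The learner must find out which member of each triple to give up.

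**Theorem 6** (Lower bound from short-range transport). *Put $k_1:=c\,(\gamma^2\log(1/\gamma))^{-d/(d+2p)}$. For all sufficiently small $\gamma$, all $M\ge1$ and all $\nu\in[0,1/4]$,*
$$\mathcal R(M,\gamma,\nu)\ge c\min\Big\{1,\ \sqrt{\frac{\nu k_1}{M}}+\frac{k_1}{M}\Big\}.$$

In the second example, the main sources are obtained by rounding one smooth distribution to randomly rotated and shifted lattices. No center can beat a fixed baseline cost on average over all lattices. One center can, however, beat it for almost every lattice in a large hidden family.

**Theorem 7** (Lower bound from random lattices). *For all sufficiently small $\gamma$ and all $M\ge\gamma^{-3}$,*
$$\mathcal R(M,\gamma,0)\ge\frac{\gamma^{-2d/(d+3)}}{M\log^C(1/\gamma)} .$$

The proofs are in Appendices A.2 and A.3. Both theorems hold for every $p\ge1$. Combining them with Theorem 5, and letting $\beta\uparrow\beta_p$ when $1<p<2$, gives the following.

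**Corollary 8** (The optimal exponent). *Fix $B\ge3$ and let $\gamma\to0$ with $M\le\gamma^{-B}$.*

1. *If $p\ge1$ and $M\ge\gamma^{-3}$, then $\mathcal R(M,\gamma,0)=\gamma^{-\kappa_p+o(1)}/M$.*
2. *If $1\le p\le3/2$, then uniformly in such $M\ge1$ and $\nu\in[0,1/4]$,*
$$\mathcal R(M,\gamma,\nu)=\gamma^{o(1)}\min\Big\{1,\ \sqrt{\frac{\nu\gamma^{-\kappa_p}}{M}}+\frac{\gamma^{-\kappa_p}}{M}\Big\}.$$
*In particular, for sufficiently small fixed $\epsilon>0$, the infimum of the enlargements with $\mathcal R(M,\gamma,\nu)\le\epsilon$ is $M^{-1/2-p/d+o(1)}$.*

*For $p=1$ and $p\ge2$, the $o(1)$ terms represent only logarithmic factors.*

**Remark 1** (Optimality of the sparsity). The proof of Theorem 5 uses only the conclusion of Corollary 4. By Corollary 8(1), the exponent in that description size cannot be lowered below $\kappa_p$ for any $p\ge1$.

**Remark 2** (Consequence for MDSL itself). In the examples with $\nu=0$, the reference ball with zero slacks is feasible for both hard and soft MDSL. Every MDSL optimum therefore has radius power at most $\rho$, and the lower bounds apply to its enlargement.

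In particular, suppose $0\le\gamma\le cM^{-1/2-p/d}/\sqrt{\log M}$ and $M$ is large. By Theorem 6, some $\Psi$ depending on $M$ makes the expected noncoverage at least a constant that does not depend on the chosen exclusion level. For small exclusion levels, the enlargement in Han's asymptotic guarantee thus cannot be removed uniformly in $\Psi$.

## 5 Concluding remarks

The covering number of Wasserstein space overstates the number of sources needed to learn a ball. For $p=1$ the exponent falls from $d$ to $2d/(d+2)$. For $p=2$ it falls to $2d/(d+3)$, which is optimal for enclosing balls once $M\ge\gamma^{-3}$.

Two questions remain open. First, for $p>3/2$ our bounds need not match when $M<\gamma^{-3}$ or $\nu>0$. For example, at $p=2$ and a fixed coverage target, they place the exponent between $2d/(d+4)$ and $2d/(d+3)$. Second, Theorem 5 concerns a modified learner, and we have not determined the rate of the unmodified MDSL optimum.

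## Appendix A Proofs

### A.1 Proof of Lemma 1

It suffices to show that, for every $m\ge1$, the cube is covered by at most $m$ sets, on each of which there are affine functions $l_1,\dots,l_a$ with
$$\frac1a\sum_i|\varphi_i(y)-l_i(y)|^2\le Cm^{-2\beta/d}.\tag{A.1}$$
Indeed, take $m=\lfloor a/(4d+4)\rfloor$. The coefficient vectors of these affine maps, together with $\mathbf 1$, span a subspace of dimension at most $(d+1)m+1\le a/2$. Let $\Pi$ project onto its orthogonal complement.

**The case $p=1$.** Potentials are $1$-Lipschitz, so a regular grid and constant functions suffice.

**The case $p\ge2$.** We partition by position and slope together, following Dudley (1974). The functions $f_i:=C|y|^2-\varphi_i$ are convex and uniformly Lipschitz near the cube. Choose subgradients $g_i(y)$ and let $g$ be their average. Group the points $y$ according to which grid cube of side $h$ contains $y+g(y)$. This gives $O(h^{-d})$ cells.

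For $y,y'$ in one cell,
$$|y-y'|^2+2\langle g(y)-g(y'),y-y'\rangle\le dh^2,$$
and both terms are nonnegative. Hence the remainders $f_i(y)-f_i(y')-\langle g_i(y'),y-y'\rangle$ lie in $[0,Ch]$ and have average at most $Ch^2$. Their mean square is at most $Ch^3$. The quadratic term is affine up to $Ch^2$ on the cell, which proves (A.1).

**The case $1<p<2$.** Potentials are no longer uniformly semiconcave, so we argue by induction on scales. We need a covering whose members remain good after dilation.

**Lemma 9** (Covering by ellipsoids). *Let $F$ be convex with $|F|\le1$ on $2\mathbb B$, and let $s\ge2$. Then $\mathbb B$ is covered by at most $Cs^d$ ellipsoids $E'$, with centers $y'\in\mathbb B$, such that $2\sqrt d\,E'\subset y'+\mathbb B/(2s)$ and*
$$F(y'+z)+F(y'-z)-2F(y')\le Cs^{-2}\log s\qquad\text{whenever }y'+z\in2\sqrt d\,E'.$$

*Proof.* Extend $F$ from $\frac32\mathbb B$ to a $4$-Lipschitz convex function on $\mathbb R^d$. Let $H$ be the convex conjugate of $F_1:=F+|\cdot|^2/2$, and define
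$$g(y):=\log\int e^{s^2(\langle v,y\rangle-H(v))}dv+\frac{s^2|y|^2}{2}.$$
Let $y\in3\mathbb B$. The function $\langle v,y\rangle-H(v)$ has maximum $F_1(y)$, attained at some $v_y$. It is at least $F_1(y)-|v-v_y|^2/2$, because $\nabla H$ is $1$-Lipschitz. It is at most $F_1(y+v/|v|)-|v|\le F_1(y)+C-|v|$. Therefore
$$\big|g-s^2(F+|\cdot|^2)\big|\le C\log s\qquad\text{on }3\mathbb B.\tag{A.2}$$

The second and third directional derivatives of the logarithmic term are central moments of a log-concave variable. A centered log-concave $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2014, Lemma 2). Hence $g$ is self-concordant. Write $\|z\|_y^2:=z^\top\nabla^2g(y)z\ge s^2|z|^2$. By Nesterov and Nemirovskii (1994, Theorem 2.1.1),
$$\|y'-y\|_y\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|\cdot\|_y\le\|\cdot\|_{y'}\le2\|\cdot\|_y.\tag{A.3}$$

Put $E(y,r):=\{y+z:\|z\|_y\le r\}$ and $\epsilon:=1/(20\sqrt d)$. By (A.3), the integral of $\sqrt{\det\nabla^2g}$ over each $E(y,\epsilon)$ is at least $c$. By (A.2) and convexity, $\nabla g$ maps $2\mathbb B$ injectively into $Cs^2\mathbb B$. Cauchy–Schwarz and a change of variables give
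$$\int_{2\mathbb B}\sqrt{\det\nabla^2g}\le Cs^d .$$
A maximal disjoint family of sets $E(y',\epsilon)$ with $y'\in\mathbb B$ therefore has at most $Cs^d$ members. By maximality and two applications of (A.3), the sets $E':=E(y',5\epsilon)$ cover $\mathbb B$.

Finally, $2\sqrt d\,E'=E(y',1/2)\subset y'+\mathbb B/(2s)$. On this set the second differences of $g$ about $y'$ are at most $1$, by (A.3). Now apply (A.2). ∎

For an ellipsoid $E$, define
$$\operatorname{err}(E)^2:=\frac1a\sum_i\eta_i^2,\qquad\eta_i:=\min_{l\text{ affine}}\ \sup_{2E}|\varphi_i-l| .$$
We claim that if $\operatorname{diam}E\le r$, then $E$ is covered by at most $Cs^d$ ellipsoids $E'$ of diameter at most $r/s$, with
$$\operatorname{err}(E')\le Cs^{-3/2}\sqrt{\log s}\ \operatorname{err}(E)+Cr^p.\tag{A.4}$$

Put $t:=r/s$. Define $\varphi_i^t$ by replacing the cost in $\varphi_i$ with $(|x-y|^2+t^2)^{p/2}$. Then $0\le\varphi_i^t-\varphi_i\le t^p$, and the new cost has Hessian at most $2t^{p-2}I$. Let $y_0$ be the center of $E$, and let $l_i$ attain $\eta_i$. The function
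$$f_i:=t^{p-2}|y-y_0|^2-\varphi_i^t+l_i$$
is convex, and $|f_i|\le\lambda_i:=\eta_i+2sr^p$ on $2E$.

Choose affine coordinates in which $E=\mathbb B$, and apply Lemma 9 to $F:=\sum_i\lambda_if_i/\sum_i\lambda_i^2$. Each resulting $E'$ has diameter at most $r/s$ in the original coordinates. Let $R_i\ge0$ be $f_i$ minus a supporting affine function at the center of $E'$, and put $m_i:=\sup_{2E'}R_i$. Since $f_i$ is $4\lambda_i$-Lipschitz on $\frac32\mathbb B$, we have $m_i\le C\lambda_i/s$.

The set $2E'$ lies in a parallelepiped with the same center contained in $2\sqrt d\,E'$. By convexity, $m_i$ is at most the sum of $R_i$ over its $2^d$ vertices. Pairing opposite vertices and using Lemma 9 gives
$$\sum_i\lambda_im_i\le Cs^{-2}\log s\sum_i\lambda_i^2,\qquad\text{and hence}\qquad\sum_im_i^2\le Cs^{-3}\log s\sum_i\lambda_i^2 .$$
On $2E'$, the quadratic term in $f_i$ is affine up to an error $t^p$. So $\varphi_i$ is affine there up to $m_i+2t^p$, which proves (A.4).

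Fix $\beta<\beta'<\beta_p$. Choose a constant $s$ so large that
$$Cs^{-3/2}\sqrt{\log s}\le s^{-\beta'}/2,\qquad Cs^d\le s^{d\beta'/\beta}.$$
Start from a ball containing the cube, whose error is at most $C$. After $j$ steps there are at most $s^{jd\beta'/\beta}$ ellipsoids. Since $\beta'<p$, induction in (A.4) shows that each has error at most $Cs^{-j\beta'}$. Taking the largest $j$ with $s^{jd\beta'/\beta}\le m$ proves (A.1). ∎

### A.2 Proof of Theorem 6

We build many triples of sources of which a ball can contain two but not all three. This obstruction is related to the hollow stars of Bousquet et al. (2020).

**A triple at unit scale.** For $l\in\mathbb Z_3$, let $x_l:=(\cos\frac{2\pi l}3,\sin\frac{2\pi l}3,0,\dots,0)$ and
$$c_l(y):=\operatorname{dist}(y,\{\pm x_l\})^p=\big(1+|y|^2-2|\langle x_l,y\rangle|\big)^{p/2}.$$
Let $y_0$ minimize $\frac13\sum_lc_l$, with value $\bar c>0$. Testing a small multiple of $x_0$ shows that $\bar c<1$, and hence $|y_0|\le2$.

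The three numbers $c_l(y_0)$ are not all equal. Otherwise the three inner products $\langle x_l,y_0\rangle$ would have equal moduli and sum zero. They would then vanish, giving $\bar c\ge1$.

Let $y_m$ be the rotation of $y_0$ through $2\pi m/3$ in the first two coordinates, and put $\omega:=e^{2\pi\sqrt{-1}/3}$. For some complex $\zeta\ne0$,
$$c_l(y_m)=c_{l-m}(y_0)=\bar c+\operatorname{Re}(\zeta\omega^{l-m}).\tag{A.5}$$

**The sources.** Let $k=3^n$ be the largest power of $3$ not exceeding $\min\{k_1,M\}$, and put $h:=ck^{-1/d}$. Choose points $z_j$, $j\in\mathbb Z_3^n$, in the cube, at least $6h$ apart and at least $2h$ from its boundary. For $i\in\mathbb Z_3^n$ and $l\in\mathbb Z_3$, let $P_{i,l}$ be uniform on the $2k$ points $z_j\pm hx_{l+i\cdot j}$. Put $\rho_0:=\bar ch^p$.

For every $y$ and $i$, we have $\frac13\sum_l\operatorname{dist}(y,\operatorname{supp}P_{i,l})^p\ge\rho_0$. Indeed, if $|y-z_j|\le2h$, a nearest atom lies in the group around $z_j$, and the definition of $\bar c$ applies. If there is no such $j$, every atom is at distance at least $h$. By (2.1),
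$$\max_lT(P_{i,l},Q)\ge\rho_0\qquad\text{for every }i\text{ and every }Q.\tag{A.6}$$

**The centers.** For complex $\theta_j$ with $|\theta_j|\le1/2$, let $Q^\theta$ give mass $\frac1{6k}(1+2\operatorname{Re}(\theta_j\omega^m))$ to each of the points $z_j\pm hy_m$. Transport within each group and (A.5) give
$$T(P_{i,l},Q^\theta)\le\rho_0+h^p\operatorname{Re}\Big(\zeta\omega^l\,\frac1k\sum_j\omega^{i\cdot j}\theta_j\Big).$$
For a pattern $s=(s_i)$ with entries in $\mathbb Z_3$, set
$$\theta_j:=\frac\eta\zeta\sum_i\omega^{-s_i-i\cdot j},\qquad\eta:=\frac{c}{\sqrt{k\log(400k)}}\le\bar c .$$
Call $s$ *good* if $\max_j|\theta_j|\le\bar c/(2\cdot4^p)$. For small enough $c$, Hoeffding's inequality and a union bound show that at least $99\%$ of the patterns are good.

For good $s$, orthogonality of characters gives $T(P_{i,l},Q^\theta)\le\rho_0+h^p\eta\operatorname{Re}\omega^{l-s_i}$. Hence
$$T(P_{i,l},Q^\theta)\le\rho:=\rho_0-h^p\eta/2\qquad\text{whenever }l\ne s_i .$$
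Also $T(Q^0,Q^\theta)\le(4h)^p\max_j|\theta_j|\le\rho_0/2\le\rho$. The choice of $k_1$ ensures that $\rho+\gamma<\rho_0$.

**Testing.** We use the method of Assouad (1983). Define $v$ by $\sqrt v=\sqrt\nu+\frac1{20}\sqrt{k/M}$, so that $\nu+2v\le1$. Let $\Psi_s$ give mass $\nu/k$ to each $P_{i,s_i}$, mass $v/k$ to every other $P_{i,l}$, and the remaining mass to $Q^0$. For good $s$, we have $\rho_\nu(\Psi_s)\le\rho$.

By (A.6), the ball $\mathcal B(\hat Q,\rho+\gamma)$ misses some $P_{i,\hat l_i}$ for every $i$. Its excess noncoverage is therefore at least
$$\frac{v-\nu}{k}\,\#\{i:\hat l_i\ne s_i\}.$$
If $s$ and $s'$ differ in one coordinate, then $\sum(\sqrt{\Psi_s}-\sqrt{\Psi_{s'}})^2\le1/(200M)$. Their $M$-fold products are thus at total variation distance at most $\sqrt{1/200}<1/6$.

For uniformly random $s$, it follows that $\Pr(\hat l_i\ne s_i)\ge1/2$ for each $i$. Bad patterns contribute at most $1/100$ to the expected fraction of errors. Some good pattern therefore has expected excess noncoverage at least
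$$0.49\,(v-\nu)\ge c\big(\sqrt{\nu k/M}+k/M\big).$$
Since $k\ge\frac13\min\{k_1,M\}$, the theorem follows. ∎

### A.3 Proof of Theorem 7

Let $N$ be a large integer, and put $\ell:=\log N$ and $L:=\ell^3$. We work on $[-2L,2L]^d$, whose diameter is $D_L$, and rescale at the end.

**Step 1: rounding to a random lattice.** Let $q$ be the product of $d$ normalized copies of the bump $e^{-1/(1-t^2)}\mathbf 1\{|t|<1\}$. It satisfies the standard bound $|\hat q(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Let $Q_0$ have density $L^{-d}q(y/L)$.

Let $\Lambda:=U(\mathbb Z^d+x)$, where $U$ is a Haar orthogonal matrix and $x$ is independent and uniform on $[0,1)^d$. Put $\varphi_\Lambda:=\operatorname{dist}(\cdot,\Lambda)^p$, and let $P_\Lambda$ be the image of $Q_0$ under rounding to the nearest lattice point. As in dithered quantization (Ziv, 1985), the mean
$$\mathbb E\varphi_\Lambda(y)=\rho_0:=\int_{[-1/2,1/2]^d}|z|^pdz$$
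does not depend on $y$. By (2.1),
$$\mathbb E\,T(P_\Lambda,Q)\ge\rho_0\qquad\text{for every }Q.\tag{A.7}$$
Expanding $\varphi_\Lambda$ in its Fourier series gives, uniformly in $\Lambda$,
$$\int\varphi_\Lambda\,dQ_0=\rho_0+O(e^{-c\sqrt L}).\tag{A.8}$$
This error is smaller than every power of $1/N$.

**Step 2: a perturbation for one lattice.** Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $\mathbb B$ and supported in the interior of $2\mathbb B$. Choose $W\in C_c^\infty(-1,1)$ with $W(0)=1$ and vanishing moments of orders $0,\dots,d+1$. Then $w:=W''/2$ has vanishing moments of orders $0,\dots,d+3$, and $\int|t|w(t)\,dt=1$.

With $v:=Ue_1$, define
$$g_\Lambda(y):=\chi(y)\sum_{n\in\mathbb Z}w\big(N(\langle v,y\rangle-x_1-\tfrac12-n)\big).$$
This function is supported within $1/N$ of the Voronoi faces orthogonal to $v$.

At signed distance $t$ from such a face, $\varphi_\Lambda=((\frac12-|t|)^2+r^2)^{p/2}$, where $r\le\sqrt d$ depends only on the transverse coordinates. This equals its value at $t=0$, minus $b|t|$, plus $O(t^2)$, with $b\ge c$. One face plane passes within $1/2$ of the origin. Taylor expansion in $t$ therefore gives, for a constant $c_1>0$ and large $N$,
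$$\int\varphi_\Lambda g_\Lambda\le-5c_1N^{-2},\qquad\Big|\int g_\Lambda\Big|\le CN^{-d-5}.\tag{A.9}$$

Now fix a point $y$, a unit cube $\square$ in any position and orientation, and a lattice $\Lambda'$ of the above form. The following variables have mean zero, by averaging over $x_1$, and satisfy the stated bounds.

| Variable | Absolute value at most | Second moment at most |
|---|---|---|
| $g_\Lambda(y)$ | $C$ | $CN^{-1}$ |
| $\int_\square g_\Lambda$ | $CN^{-1}$ | $CN^{-d-2}$ |
| $\int\varphi_{\Lambda'}g_\Lambda$ | $CN^{-2}$ | $CN^{-d-4}$ |

The first row and the absolute bound in the second follow from the width of the support.

For the other entries, note that $\chi\mathbf 1_\square$ and the components of $\nabla(\chi\varphi_{\Lambda'})$ are uniformly bounded and have uniformly bounded variation. For the gradient, the jumps across faces are bounded, and the second derivatives near a lattice point $z$ are $O(|y-z|^{p-2})$. This is integrable because $d\ge2$. Integrating by parts twice in the direction $v$ gives the last absolute bound.

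For the two remaining second moments, we average over rotations in Fourier space, as in discrepancy theory (Beck and Chen, 1987). A bounded function $f$ of bounded variation satisfies $\|f(\cdot+z)-f\|_2^2\le C|z|$. By Plancherel's theorem,
$$\int_{|\xi|\ge R}|\hat f|^2\le CR^{-1-2j}\qquad(R\ge1),$$
with $j=0$ for $f=\chi\mathbf 1_\square$ and $j=1$ for $f=\chi\varphi_{\Lambda'}$.

At most six values of $n$ contribute to $g_\Lambda$. Apply Cauchy–Schwarz to that sum, then Plancherel's theorem in the offset $x_1+n$, and average over $v$ using polar coordinates. Since $|\hat w(r)|\le C\min\{1,|r|\}^{d+4}$, the second moment is at most
$$CN^{-2}\int|\hat f(\xi)|^2\,|\xi|^{1-d}\min\{1,|\xi|/N\}^{2d+8}\,d\xi\le CN^{-d-2-2j}.$$
The last inequality follows by summing over dyadic shells.

**Step 3: many lattices at once.** Draw independent lattices $S=(\Lambda_1,\dots,\Lambda_k)$, with $k:=\lfloor N^d\ell^{-3p-6}\rfloor$. Put $X_{ij}:=\int\varphi_{\Lambda_i}g_{\Lambda_j}$. Say that distinct indices $i,j$ *collide* if $\max\{|X_{ij}|,|X_{ji}|\}>N^{-2}\ell^{-2}$. Call $i$ *isolated* if it has no collision. Chebyshev's inequality and a union bound give
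$$\Pr(i\text{ is not isolated})\le\epsilon_N:=C\ell^{-3p-2}.\tag{A.10}$$

Let $G:=\sum_jg_{\Lambda_j}-m\chi$, with $m$ chosen so that $\int G=0$. By (A.9), $m=O(N^{-5})$. We claim that the following hold with probability at least $1-1/N$:

1. $\|G\|_\infty\le C(\sqrt{k\ell/N}+\ell)=o(N^{(d-1)/2})$.
2. $|\int_\square G|\le C\ell/N$ for every unit cube, and $|\int\varphi_\Lambda G|\le C\ell N^{-2}$ for every $\Lambda$.
3. $\int\varphi_{\Lambda_i}G\le-3c_1N^{-2}$ for every isolated $i$.

The first two follow from the table and Bernstein's inequality. Uniformity follows from nets of size $N^{O(1)}$, since the quantities are $N^{O(1)}$-Lipschitz in parameters ranging over bounded sets of fixed dimension.

For the third, condition on $\Lambda_i$. Replace $X_{ij}$, $j\ne i$, by zero whenever its modulus exceeds $N^{-2}\ell^{-2}$. These truncated variables are independent, with total variance at most $CN^{-4}\ell^{-9}$. Their total mean has modulus at most $CN^{-2}\ell^{-7}$, because the original variables are centered. By Bernstein's inequality, their sum exceeds $c_1N^{-2}$ with probability at most $e^{-c\ell^2}$. Truncation changes nothing when $i$ is isolated, so (A.9) and a union bound prove the claim.

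Call $S$ *good* when all three properties hold.

**Step 4: the hidden center.** For good $S$, put
$$a:=N^{-(d-1)/2},\qquad dQ_S:=dQ_0+aL^{-d}G\,dy,\qquad\Gamma:=aL^{-d}N^{-2}.$$
By property 1, $Q_S$ is a probability measure with density at least $cL^{-d}$ on $(2+\sqrt d)\mathbb B$. We claim that, uniformly in $\Lambda$,
$$T(P_\Lambda,Q_S)\le\int\varphi_\Lambda\,dQ_S+o(\Gamma).\tag{A.11}$$

Rounding $Q_S$ to $\Lambda$ has cost $\int\varphi_\Lambda\,dQ_S$, but gives slightly wrong masses. Only the $O(1)$ Voronoi cubes meeting the interior of $2\mathbb B$ are affected, and these are connected through faces. By property 2, the errors can be corrected by a flow on a spanning tree whose edges each carry at most $e:=CaL^{-d}\ell/N$.

Realize each edge flow by reassigning mass from a slab next to the middle of the common face to the neighboring lattice point. Slabs of thickness $CL^de=o(1)$ contain enough mass and are disjoint. The extra cost per unit mass is at most a constant times this thickness. The total extra cost is thus at most $CL^de^2\le Ca\ell^2\Gamma=o(\Gamma)$, which proves (A.11).

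Set $\rho:=\rho_0-2c_1\Gamma$. By (A.8) and (A.11),
$$T(P_{\Lambda_i},Q_S)\le\rho\quad\text{for isolated }i,\qquad T(P_\Lambda,Q_S)\le\rho_0+C\ell\Gamma\quad\text{for every }\Lambda .$$

**Step 5: from average cost to noncoverage.** A learner could satisfy (A.7) by making the cost very large on a few lattices. To prevent this, we add the sources
$$A_\Lambda:=(1-\theta)P_\Lambda+\theta Q_0,\qquad\theta:=C_1\ell\Gamma .$$
We have $T(Q_0,Q_S)\le4^p\,\mathrm{TV}(Q_0,Q_S)\le\rho_0/2$. If $C_1$ is large enough, convexity therefore gives $T(A_\Lambda,Q_S)\le\rho$ for every $\Lambda$.

For a center $Q$, let $\pi_P(Q)$ and $\pi_A(Q)$ be the probabilities that $\mathcal B(Q,\rho+c_1\Gamma)$ misses $P_\Lambda$ and $A_\Lambda$, respectively, for a fresh $\Lambda$. By (2.1),
$$T(P_\Lambda,Q)\le\rho_0-c_1\Gamma+\theta D_L^p\,\mathbf 1\{P_\Lambda\text{ missed}\}+D_L^p\,\mathbf 1\{A_\Lambda\text{ missed}\}.$$
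Put $\pi_0:=c_1\Gamma/(\theta D_L^p)\asymp\ell^{-3p-1}$, which is less than $1$. Averaging and using (A.7), we obtain
$$\pi_P(Q)+\min\{1,\pi_A(Q)/\theta\}\ge\pi_0\qquad\text{for every }Q.\tag{A.12}$$

**Step 6: the meta-distribution.** Suppose that $M\ge k/\theta$. A draw from $\Psi_S$ selects each index $i\le k$ with probability $1/(2M)$. It then returns $P_{\Lambda_i}$ if $i$ is isolated, and $A_{\Lambda_i}$ otherwise. With the remaining probability, which is at least $1/2$, it returns $A_\Lambda$ for a fresh lattice. For good $S$, the law $\Psi_S$ is supported in $\mathcal B(Q_S,\rho)$.

Since $k/M\le\theta$, the noncoverage of $\mathcal B(\hat Q,\rho+c_1\Gamma)$ is at least
$$Z:=\frac{k}{2M}\Big(\min\{1,\pi_A(\hat Q)/\theta\}+\frac1k\sum_i\mathbf 1\{i\text{ isolated},\ P_{\Lambda_i}\text{ missed}\}\Big).$$
Note that $0\le Z\le k/M$.

Average over $S$ and the data, and fix $i$. The event $E_i$ that index $i$ is never selected has probability at least $1/2$ and is independent of $S$. Let $\hat Q'$ be the output when collisions involving $i$ are ignored in generating the data, with all random choices unchanged. If $i$ is isolated, then $\hat Q'=\hat Q$. Conditionally on $E_i$, the center $\hat Q'$ is independent of $\Lambda_i$. Two uses of (A.10) give
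$$\Pr(i\text{ isolated},\ P_{\Lambda_i}\text{ missed})\ge\mathbb E[\mathbf 1_{E_i}\pi_P(\hat Q')]-\epsilon_N\ge\mathbb E[\mathbf 1_{E_i}\pi_P(\hat Q)]-2\epsilon_N .$$
By (A.12) and $\epsilon_N=o(\pi_0)$,
$$\mathbb EZ\ge\frac k{2M}\Big(\frac{\pi_0}2-2\epsilon_N\Big)\ge\frac{k\pi_0}{8M}.$$
Bad $S$ contribute at most $k/(MN)$ to this expectation. Hence some good $S$ has expected noncoverage at least $k\pi_0/(16M)$.

**Step 7: rescaling.** Mapping $[-2L,2L]^d$ onto the unit cube divides all costs by $(4L)^p$. Choose the largest $N$ with $c_1\Gamma/(4L)^p\ge\gamma$. Then
$$\ell\asymp\log(1/\gamma),\qquad N^{(d+3)/2}\asymp\gamma^{-1}\ell^{-3d-3p}.$$
It follows that $k\pi_0\ge\gamma^{-2d/(d+3)}\log^{-C}(1/\gamma)$. Also $k/\theta\le C\gamma^{-1-2d/(d+3)}\le\gamma^{-3}$ for small $\gamma$, so the requirement of Step 6 holds. Reducing the enlargement to $\gamma$ can only increase noncoverage, and the theorem follows. ∎
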